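# Sparse Regression with an Imperfect Predictor Graph: Degree-Free Finite Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error bounds for sparse regression with a predictor graph pay a logarithm for every active neighborhood or deteriorate with the maximum degree. Several also assume that no edge joins a useful predictor to a useless one. We prove an oracle inequality with none of these features. For any graph and any support with $s$ predictors in $k$ connected pieces, the squared error is of order $\sigma^2\{s+D+k\log(ep/k)\}/n$. The discrepancy $D$ is computed from the fraction of useful predictors in each neighborhood. It vanishes under the assumption of Yu and Liu (2016), and is at most $2s\log(1+b/s)$ when $b$ edges violate that assumption. The prediction bound is attained for every design by penalized least squares, and in polynomial time under a restricted condition number, without knowledge of $s$, $k$ or $D$. We also prove a matching lower bound on each individual graph. The main tool is a random reduction of an arbitrary graph to one of maximum degree three.

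**Keywords:** Graph; Minimax rate; Oracle inequality; Prediction; Sparse regression

## 1 Introduction

Linear regression with more predictors than observations is feasible when few predictors matter. If $s$ of the $p$ coefficients are nonzero, the optimal squared error under a well-conditioned design is of order $\sigma^2s\log(ep/s)/n$ (Raskutti et al. (2011)). A suitably tuned Lasso attains it (Bellec et al. (2018)). The logarithm is the cost of locating the support, and structural information can reduce it.

Such information often comes as a graph on the predictors. Yu and Liu (2016) proposed the SRIG method, a latent group Lasso (Obozinski et al. (2011)) whose groups are the neighborhoods of the graph. Their finite sample theorem has two limitations. First, it requires every neighbor of a useful predictor to be useful, so a single wrong edge voids it. They examined violations by simulation, and the recent square-root version of Li et al. (2024) keeps the assumption. Second, it charges at least $\log p$ for every neighborhood needed to cover the support. General results on overlapping groups make the same charge (Rao et al. (2011); Percival (2012); Jain et al. (2016)).

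Another line of work uses the connectivity of the support. Huang et al. (2011) bounded the error by a coding length, which they evaluated for graphs of bounded degree. Hegde et al. (2015) gave fast algorithms based on Steiner trees. For a support with $k$ connected pieces in an unweighted graph, their complexity is $s\log(ed_{\max})+k\log(ep/k)$, where $d_{\max}$ is the largest neighborhood size. Barik et al. (2017) showed that this is necessary on specially constructed graphs. It gives no gain over the Lasso when $d_{\max}$ is a power of $p$. Bounds in terms of cut sizes are available for piecewise constant coefficients (Fan and Guan (2018); Xu et al. (2020)), whereas here the nonzero coefficients are arbitrary.

In this paper, we replace the assumption of Yu and Liu (2016) by a numerical measure of its failure, and construct an estimator whose error is controlled by that measure. In particular, if $b$ edges leave the support, the squared error is of order at most
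$$
\frac{\sigma^2}{n}\Big\{s\log\Big(e+\frac bs\Big)+k\log\frac{ep}{k}\Big\}\tag{1}
$$
on every graph. Thus $O(s)$ wrong edges cost only a constant factor. Our general complexity is never of larger order than those of SRIG, the Lasso, or the unweighted graph model of Hegde et al. (2015). It can be smaller than all three at once by a factor $\log p$. For exhaustive search, the special case (1) could be derived from the count of connected sets in Fomin and Villanger (2012). Our contributions are the general discrepancy bound, its attainment in polynomial time, and its optimality graph by graph.

Section 2 defines the discrepancy and the estimator. Section 3 gives the algorithm, Section 4 states the theoretical results, and Section 5 concludes. The proofs are in the supplementary material that follows.

## 2 Motivation and Methodology

Consider the model
$$Y=X\beta^0+\epsilon,$$
where $X$ is $n\times p$ and $p\ge2$. Let $J_0$ be the support of $\beta^0$ and $s_0=|J_0|$. Let $G$ be an undirected graph on $\{1,\dots,p\}$. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $d_i=|\mathcal N_i|$. For a node set $S$, let $\mathcal N(S)=\bigcup_{i\in S}\mathcal N_i$, and let $k(S)$ be the number of components of the subgraph induced by $S$. Put $\ell(x)=x\log(ep/x)$ and $\ell(0)=0$. This function is increasing and concave on $[0,p]$. The letter $C$ denotes universal constants.

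Let $\phi_i(S)=|\mathcal N_i\cap S|/d_i$. The *discrepancy* of $S$ is
$$
D(S)=\sum_{i\in S}\log\frac1{\phi_i(S)}+|S|\log\Big(1+\frac1{|S|}\sum_{j\notin S}\phi_j(S)\Big),\qquad D(\emptyset)=0 .
$$
The first term measures useless neighbors of useful predictors, and the second measures useful neighbors of useless predictors. Both are needed. The first accounts for the choice of a small subset of a clique, and the second for the choice of a few leaves of a star. The *complexity* of a vector is
$$
H(\beta)=\min_{S}\big\{|S|+D(S)+\ell(k(S))+\ell(|\operatorname{supp}(\beta)\setminus S|)\big\}.
$$
The minimum allows us to fill holes in the support and to treat some predictors as unstructured.

Connected sets are few when degrees are bounded. We therefore replace each node of $G$ by a binary tree whose leaves are its edges. Balanced trees would make every edge at $i$ cost $\log d_i$. Instead we make a few randomly chosen edges short. A set that contains a good fraction of its members' neighborhoods can then be connected mostly through short edges.

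**Auxiliary graph.** Independently for each $i$, draw a uniformly random ranking $\pi_i:\mathcal N_i\setminus\{i\}\to\{1,\dots,d_i-1\}$. For each edge $ij$ put
$$
w_{ij}=\pi_i(j)^{-2}+\pi_j(i)^{-2},\qquad W_i=\sum_{j\in\mathcal N_i\setminus\{i\}}w_{ij}.
$$
By Kraft's inequality, there is a binary tree with root $i$ having one leaf for each edge $ij$, at depth $\lceil\log_2(W_i/w_{ij})\rceil$. This is a Shannon code. If $d_i\le2$, the tree is the single node $i$. For every edge of $G$, join its two leaves. The resulting graph $\Gamma$ has maximum degree at most three and $O(p^2\log p)$ nodes, among which are the $p$ predictors.

A *model* is a node set $F$ of $\Gamma$ such that every component it induces contains a predictor. Its cost is
$$c(F)=|F|+\ell(k(F)),$$
with components counted in $\Gamma$. A union of models in $\Gamma$ is a model, and $c$ is subadditive. When $F$ indexes coordinates, it stands for the predictors it contains. Thus $z_F$ is $z$ with the other coordinates set to zero, and $P_F$ is the projection onto the span of the corresponding columns of $X$. We write $\hat\beta_F$ for a least squares fit on these columns and $\mathrm{RSS}(F)=\|Y-P_FY\|_2^2$.

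> **Degree-Reduced Graph (DRG) Method**
>
> **Step 1.** Draw $2p$ independent auxiliary graphs, independently of the data.
>
> **Step 2.** Form a list $\mathcal L$ of models from these graphs, including the empty model.
>
> **Step 3.** Return $\hat\beta_{\hat F}$, where $\hat F$ minimizes $\mathrm{RSS}(F)+5\nu c(F)$ over $\mathcal L$.

The tuning parameter $\nu$ is a multiple of $\sigma^2$. Step 3 is model selection in the sense of Birgé and Massart (2001). We write $\hat\beta$ for the estimator when $\mathcal L$ contains all models, and $\tilde\beta$ when $\mathcal L$ is the short list of Section 3.

## 3 Computation

### 3.1 Approximate projections

Fix one auxiliary graph and integers $m>L\ge0$. Put $c_L(F)=|F|+Lk(F)$. This cost is subadditive, and $\log(ey)\le y$ gives
$$c(F)\le c_L(F)+pe^{-L}.\tag{2}$$

**Lemma 1.** *For $z\in\mathbb R^p$, one can compute in polynomial time models $\mathrm{Head}(z)$ and $\mathrm{Tail}(z)$, with $c_L$-costs at most $2m$ and $4m$ respectively, such that every model $F'$ with $c_L(F')\le m$ satisfies*
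$$
\|z_{\mathrm{Head}(z)}\|_2^2\ge\tfrac1{16}\|z_{F'}\|_2^2,\qquad
\|z-z_{\mathrm{Tail}(z)}\|_2^2\le3\|z-z_{F'}\|_2^2 .
$$

Obtaining such projections from prize-collecting Steiner trees is due to Hegde et al. (2015). We include a proof for the cost $c_L$.

### 3.2 Grow-and-prune algorithm

> **Grow-and-Prune Algorithm**
>
> For each auxiliary graph, each $L\in\{0,\dots,\lceil\log p\rceil\}$, and all powers of two $m\in(L,8p]$ and $r\in[1,2p]$, start from $F=\emptyset$. Perform $\lceil\log_2(2+\|Y\|_2^2/\nu)\rceil$ rounds of the following steps.
>
> **Grow.** Repeat $r$ times: $F\leftarrow F\cup\mathrm{Head}\big(X^T(Y-P_FY)\big)$.
>
> **Prune.** Set $F\leftarrow\mathrm{Tail}(\hat\beta_F)$.
>
> Add the final $F$ of each run to $\mathcal L$.

The number of arithmetic operations is polynomial in $n$, $p$ and $\log(2+\|Y\|_2^2/\nu)$. The scheme combines fully corrective greedy steps (Shalev-Shwartz et al. (2010)) with pruning as in Needell and Tropp (2009). Taking several growth steps per round allows any restricted condition number.

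## 4 Theoretical Properties

### 4.1 Size of the discrepancy

**Proposition 1.** *Let $S\ne\emptyset$, and let $b$ be the number of edges with exactly one end in $S$.*

*(a) $D(S)=0$ if and only if $b=0$.*

*(b) $D(S)\le2|S|\log(1+b/|S|)\le2|S|\log d_{\max}$.*

*(c) If $G$ is regular and $\phi_i(S)\ge\phi$ for all $i\in S$, then $D(S)\le|S|\log(2/\phi)$.*

Taking $S=J_0$ in the definition of $H$, part (b) bounds $H(\beta^0)$ by a multiple of the complexity in (1), and of that of Hegde et al. (2015). Taking $S=\emptyset$ gives $H(\beta^0)\le s_0\log(ep/s_0)$. Part (c) goes beyond (1). In a regular graph, half the neighbors of every useful predictor may be useless at the price of a constant factor, whatever the degree.

### 4.2 Connection with the SRIG bound

Given weights $\tau_i>0$, let $\|\beta\|_{G,\tau}$ be the minimum of $\sum_i\tau_i\|V^{(i)}\|_2$ over decompositions $\beta=\sum_iV^{(i)}$ with $\operatorname{supp}(V^{(i)})\subseteq\mathcal N_i$. SRIG minimizes $\|Y-X\beta\|_2^2/(2n)+\lambda\|\beta\|_{G,\tau}$. Yu and Liu (2016) use the following conditions.

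**(A1)** The errors are independent $N(0,\sigma^2)$ variables.

**(A2)** No edge of $G$ leaves $J_0$.

**(A3)** For some $\kappa>0$, we have $\|X\beta\|_2^2\ge n\kappa^2\sum_{j\in J}\tau_j^2\|V^{(j)}\|_2^2$ whenever $|J|\le s_0$ and $(V^{(j)})$ is an optimal decomposition of $\beta$ with $\sum_{j\notin J}\tau_j\|V^{(j)}\|_2\le3\sum_{j\in J}\tau_j\|V^{(j)}\|_2$.

Let $\eta_i^2$ be the largest eigenvalue of $X_{\mathcal N_i}^TX_{\mathcal N_i}/n$. Let $K_{G,\tau}$ be the least integer such that every vector supported in $J_0$ has an optimal decomposition with at most that many nonzero parts. Their Theorem 1 bounds the prediction error of SRIG by $16\lambda^2K_{G,\tau}/\kappa^2$ with high probability, provided that
$$
\lambda\tau_i\ge2\sigma\eta_i\{(d_i+Ad_i^{1/2}\log p)/n\}^{1/2}\quad\text{for all }i,\text{ with }A>8.\tag{3}
$$

**Proposition 2.** *Assume (A2), (A3) and (3). Let $K_0$ be the least number of neighborhoods covering $J_0$. Then*
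$$
\frac{16\lambda^2K_{G,\tau}}{\kappa^2}\ \ge\ \frac{64\sigma^2}{n}(s_0+8K_0\log p)\ \ge\ \frac{64\sigma^2}{n}H(\beta^0).
$$

### 4.3 Finite Sample Bounds

The design is fixed, so $G$ may have been estimated from $X$. An *$M$-set* is the set of predictors in $F\cup F'$, where $F$ and $F'$ are models, possibly from different auxiliary graphs, with $c(F)+c(F')\le M$. We use one design condition.

**(B)** There are $\rho>0$ and $\chi\ge1$ such that $\rho\|u\|_2^2\le\|Xu\|_2^2/n\le\chi\rho\|u\|_2^2$ for all $u$ supported in an $M$-set.

An $M$-set has at most $M$ elements, so ordinary sparse eigenvalue bounds of order $M$ imply (B).

**Theorem 1.** *Let $G$, $X$ and $\beta^0$ be arbitrary. Assume (A1), and take $\nu\ge(11+3q)\sigma^2$ with $q>0$. With probability at least $1-p^{-q}-2^{-p}$, the following statements hold.*

*(a) For every $\beta\in\mathbb R^p$,*
$$
\frac1n\|X(\hat\beta-\beta^0)\|_2^2\le\frac3n\|X(\beta-\beta^0)\|_2^2+\frac{C\nu H(\beta)}n .
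$$

*(b) For every $\beta$ and $\chi$ such that (B) holds with $M=C\chi^3H(\beta)$, the polynomial time estimator satisfies*
$$
\frac1n\|X(\tilde\beta-\beta^0)\|_2^2\le\frac{C\chi}n\|X(\beta-\beta^0)\|_2^2+\frac{C\chi^3\nu H(\beta)}n .
$$

*(c) If (B) holds with $M=C\chi^3H(\beta^0)$, then*
$$
\max\big\{\|\hat\beta-\beta^0\|_2^2,\ \|\tilde\beta-\beta^0\|_2^2\big\}\le\frac{C\chi^3\nu H(\beta^0)}{n\rho}.
$$

**Remark 1.** Take $\nu\asymp\sigma^2$. By Proposition 2, part (a) is never worse than the SRIG prediction bound, up to a constant, and it needs neither (A2) nor (A3).

Conditions (B) and (A3) are different, but one can keep both guarantees in polynomial time by the standard device of splitting the noise. Draw $\zeta\sim N(0,\sigma^2I)$, so that $Y+\zeta$ and $Y-\zeta$ are independent. Fit SRIG and $\tilde\beta$ to the first, and keep the fit closer to the second. Let $e_1$ and $e_2$ be the distances from the kept and the discarded fit to $X\beta^0$. Then $e_1^2-e_2^2\le2|Z|(e_1+e_2)$ for some $Z\sim N(0,2\sigma^2)$, so $e_1\le e_2+2|Z|$.

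**Remark 2.** The gain can be a factor $\log p$. Let $s=\sqrt p$. Call a path of $s/2$ nodes with $s/2$ leaves attached at one end a broom. Let $G$ consist of disjoint brooms, and let $J_0$ be one of them. Then $H(\beta^0)=O(s)$. On the other hand $K_0\ge s/6$, so the SRIG complexity is at least of order $s\log p$. So are $s\log(ep/s)$ and $s\log d_{\max}$.

On this graph, a group Lasso whose groups are the components would also achieve $O(s)$ (Lounici et al. (2011)). Now add any edges, of which $O(s)$ leave $J_0$. The graph may become connected, so that (A2) fails and the components carry no information. We still have $H(\beta^0)=O(s)$.

The complexity also governs the sample size under a random design.

**(R)** The graph is fixed. The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

Below, $c_\Lambda$ and $C_\Lambda$ are positive constants depending only on $\Lambda$.

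**Corollary 1.** *Assume (A1) and (R), and take $\nu$ as in Theorem 1. If $n\ge C_\Lambda H(\beta^0)$, then*
$$\|\tilde\beta-\beta^0\|_2^2\le C_\Lambda\nu H(\beta^0)/n$$
*with probability at least $1-p^{-q}-2^{-p}-3e^{-n/64}$.*

### 4.4 Minimax Optimality

Let $1\le k\le s$. Let $\Theta(s,k,\delta)$ consist of the vectors supported in some set $S$ with $|S|\le s$, $k(S)\le k$ and $D(S)\le\delta$. Assume that some set of exactly $s$ nodes has at most $k$ components. Otherwise $s$ can be lowered without changing the class. For integers $1\le a\le s$ define
$$
\mu(a)=\max\{|\mathcal N(A)|:|A|\le a,\ k(A)\le k\},\qquad g(a)=a\log\frac{e\mu(a)}a .
$$

**Theorem 2.** *Assume (A1) and (R). Let $G$ be any graph, let $\max\{s,2k\log d_{\max}\}\le\delta\le\infty$, and put*
$$R=\min\{\delta,\,g(s)\}+k\log(ep/k).$$

*(a) Every estimator $\bar\beta$ satisfies*
$$\sup_{\beta^0\in\Theta(s,k,\delta)}P\big(\|\bar\beta-\beta^0\|_2^2\ge c_\Lambda\sigma^2R/n\big)\ge1/4 .$$

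*(b) Every $\beta^0\in\Theta(s,k,\delta)$ has $H(\beta^0)\le CR$. Hence, for $n\ge C_\Lambda R$, we have $\|\tilde\beta-\beta^0\|_2^2\le C_\Lambda\nu R/n$ with the probability in Corollary 1.*

**Remark 3.** On every graph, the unavoidable price of discrepancy is linear in $\delta$ until it saturates at $g(s)$. One polynomial time estimator attains all these rates. Some lower restriction on $\delta$ is necessary, since $\Theta(s,k,0)=\{0\}$ when $G$ is connected and $s<p$.

The dependence on $b$ in (1) is also sharp. In a star with $s+b$ nodes, the center and any $s-1$ leaves form a connected set with $b$ outgoing edges. For $s\ge2$, the standard bound recalled in Section S.6 then gives the term $s\log(e+b/s)$.

## 5 Conclusion

The agreement between graph and support required by the SRIG theorem can be replaced by a discrepancy term. This term has no explicit dependence on the maximum degree, is attainable in polynomial time, and is minimax optimal on each graph in the range of Theorem 2. The guarantees concern a new estimator, which needs an upper bound on $\sigma$. We have not optimized the constants, the power of $\chi$ or the running time, and we do not study support recovery or numerical performance.

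## Supplementary Material: Technical Proofs

Throughout, $\|\cdot\|=\|\cdot\|_2$. Put $\Psi(y,W)=y\log(1+W/y)$ and $\Psi(0,W)=0$. This function is nondecreasing in each argument, concave and positively homogeneous. Therefore
$$\textstyle\sum_i\Psi(y_i,W_i)\le\Psi\big(\sum_iy_i,\sum_iW_i\big).\tag{4}$$

### S.1 Proofs of Propositions 1 and 2

*Proposition 1.* Let $b_i$ be the number of neighbors of $i\in S$ outside $S$. If some $b_i>0$, then $\phi_i<1$ and $D(S)>0$. In general $1/\phi_i\le1+b_i$ and $\sum_{j\notin S}\phi_j\le b\le|S|(d_{\max}-1)$. Jensen's inequality gives (b), and with it the rest of (a). In a regular graph $\sum_j\phi_j=|S|$, which gives (c). ∎

*Proposition 2.* Assume $\beta^0\ne0$. Take an optimal decomposition of $\beta^0$ whose nonzero parts are indexed by $I$, with $|I|\le K_{G,\tau}$. For $i\in I$, the single part $V^{(i)}$ is an optimal decomposition of itself, since otherwise the decomposition of $\beta^0$ could be improved. Condition (A3) with $J=\{i\}$ gives $\kappa\le\eta_i/\tau_i$. By (3),
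$$\lambda^2/\kappa^2\ge4\sigma^2(d_i+8\log p)/n .$$
Sum over $I$. These neighborhoods cover $J_0$, so $\sum_{i\in I}d_i\ge s_0$ and $|I|\ge K_0$. This proves the first inequality.

Under (A2), a neighborhood meets at most one component of $J_0$, so $k(J_0)\le K_0$. Also $D(J_0)=0$. Hence $H(\beta^0)\le s_0+K_0\log(ep)\le s_0+8K_0\log p$. ∎

### S.2 The degree reduction

**Lemma 2.** *For every set $S$ of predictors, the random graph $\Gamma$ contains a model $F\supseteq S$ with $k(F)\le k(S)$ and $E|F|\le C\{|S|+D(S)\}$.*

The proof lets each node choose a random neighbor. Alon (1990) and Kostochka (1995) used this device to count spanning trees.

*Proof.* Write $s=|S|\ge1$ and $\phi_i=\phi_i(S)$.

*Step 1: from a forest to a model.* Let $\mathcal T$ be any forest consisting of a spanning tree of each component of $S$ in $G$, and let $t_i$ be the degree of $i$ in $\mathcal T$. Let $F$ consist of $S$ together with, in the binary tree of each $i\in S$, the paths from the root to the $t_i$ leaves representing edges of $\mathcal T$. Then $F$ is a model and $k(F)\le k(S)$.

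Suppose $t_i\ge1$. The tree of $i$ has at most $2t_i$ non-root nodes of depth at most $\lfloor\log_2t_i\rfloor$. Below that depth, the path to the leaf of an edge $e$ has at most
$$2+\log_2(1+W_i/t_i)+\log_2^+(1/w_e)$$
nodes. Since $\sum_it_i\le2s$, inequality (4) gives
$$
|F|\le9s+2s\log_2\Big(1+\frac1{2s}\sum_{i\in S}W_i\Big)+2\sum_{e\in\mathcal T}\log_2^+\frac1{w_e}.\tag{5}
$$
We have $\sum_j\pi_i(j)^{-2}\le2$ and $E\,\pi_j(i)^{-2}\le2/(d_j-1)\le4/d_j$. Thus
$$E\sum_{i\in S}W_i\le2s+4\sum_j\phi_j\le6s+4\sum_{j\notin S}\phi_j .$$
By Jensen's inequality, the middle term of (5) has mean at most $C\{s+D(S)\}$. It remains to choose $\mathcal T$.

*Step 2: the forest.* Let $a_i=|\mathcal N_i\cap S|-1$ for $i\in S$. Nodes with $a_i=0$ need no edges and are ignored. For the others, let $f(i)$ be the neighbor in $S$ that $\pi_i$ ranks first. The $f(i)$ are independent, and each is uniform on the neighbors of $i$ in $S$. The rank $\pi_i(f(i))$ is the minimum of a uniform $a_i$-subset of $\{1,\dots,d_i-1\}$, so its mean is $d_i/(a_i+1)=1/\phi_i$. Hence
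$$E\log^+(1/w_{if(i)})\le2\log(1/\phi_i).\tag{6}$$

Call the components formed by the edges $\{i,f(i)\}$ *clusters*. Take a spanning tree of each cluster from these edges, and add edges of $G$ to complete $\mathcal T$. The added edges form a forest on the clusters. Root this forest, and assign each added edge $e$ to its endpoint $v$ in the child cluster. Each cluster receives at most one edge, and
$$\log^+(1/w_e)\le2\log d_v\le2\log(1/\phi_v)+2\log(2a_v).$$
Let $Z(x)$ be the number of clusters containing a node with $a_v\ge x$. The sum over clusters of $\max_v\log a_v$ equals $\int_1^\infty Z(x)\,dx/x$. With (6), this gives
$$
E\sum_{e\in\mathcal T}\log^+\frac1{w_e}\le4\sum_{i\in S}\log\frac1{\phi_i}+2s\log2+2\int_1^\infty EZ(x)\frac{dx}x.\tag{7}
$$

*Step 3: few clusters contain a node of large degree.* Fix $x\ge1$ and put $t=\lfloor x^{1/6}\rfloor$. At most $sx^{-1/6}$ clusters have more than $t$ nodes.

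If the cluster of $v$ has at most $t$ nodes, then $v,f(v),\dots,f^t(v)$ contains a repetition. Up to and including its first repetition, this sequence has the law of a simple random walk $v_0=v,v_1,\dots$ on the subgraph induced by $S$. From a node of degree at least $\sqrt x$, the walk steps into a given set of at most $t$ nodes with probability at most $t/\sqrt x$. The probability of a repetition is therefore at most
$$\sum_{h=0}^{t-1}P_v(a_{v_h}<\sqrt x)+t^2x^{-1/2}.$$
The transition matrix $\Pi$ of the walk satisfies $a_v\Pi^h(v,u)=a_u\Pi^h(u,v)$. Hence
$$
\sum_{v:\,a_v\ge x}P_v(a_{v_h}<\sqrt x)=\sum_{u:\,a_u<\sqrt x}\ \sum_{v:\,a_v\ge x}\frac{a_u}{a_v}\Pi^h(u,v)\le sx^{-1/2}.
$$
It follows that
$$EZ(x)\le sx^{-1/6}+s(t+t^2)x^{-1/2}\le3sx^{-1/6}.$$
The integral in (7) is thus at most $18s$. Substituting (7) into (5) finishes the proof. ∎

By Markov's inequality, a given $S$ has a model of at most twice the size in Lemma 2 in one of the $2p$ graphs, except with probability $4^{-p}$. Take a union bound over the $2^p$ sets. Adding $t$ further predictors to a model costs at most $t+\ell(t)\le2\ell(t)$. Consequently, with probability at least $1-2^{-p}$,
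$$
\text{every }\beta\in\mathbb R^p\text{ is supported in a model of cost at most }CH(\beta).\tag{8}
$$

### S.3 Noise and model selection

A model with $v$ nodes and $k$ components in a given $\Gamma$ can be encoded as follows. Specify one predictor in each component. Then run a breadth-first search, recording for each visited node which of its at most three neighbors belong to the model. There are thus at most $\binom pk8^v\le e^{\ell(k)}8^v$ such models. Summing over all $2p$ graphs,
$$
\sum_{F\ne\emptyset}e^{-3c(F)}\le2p\sum_{v\ge1}(8e^{-3})^v\sum_{k=1}^pe^{-2\ell(k)}\le2p\cdot\frac23\cdot\frac p{(ep)^2}<\frac15.\tag{9}
$$

A chi-squared variable with at most $d$ degrees of freedom exceeds $2d+3x$ with probability at most $e^{-x}$ (Laurent and Massart (2000), Lemma 1). Apply this to $\|P_{F\cup F'}\epsilon\|^2/\sigma^2$, with $d=c(F)+c(F')$ and $x=(3+q)d$. Unless both models are empty, $d\ge\log p$. By (9), the failure probabilities sum to at most $p^{-q}\{(6/5)^2-1\}$. So, with probability at least $1-p^{-q}$,
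$$
\|P_{F\cup F'}\epsilon\|^2\le\nu\{c(F)+c(F')\}\quad\text{for all models }F,F'.\tag{10}
$$

**Lemma 3.** *Assume (10). Let $\mathcal L$ be any list, possibly depending on the data, and let $\bar\beta=\hat\beta_{\hat F}$ be the output of Step 3. For every $F\in\mathcal L$ and every $u$ supported in $F$,*
$$\|X(\bar\beta-\beta^0)\|^2+2\nu c(\hat F)\le3\|X(u-\beta^0)\|^2+18\nu c(F).$$

*Proof.* The definition of $\hat F$ gives
$$\|X(\bar\beta-\beta^0)\|^2\le\|X(u-\beta^0)\|^2+2\epsilon^TX(\bar\beta-u)+5\nu\{c(F)-c(\hat F)\}.$$
The cross term is at most $4\|P_{F\cup\hat F}\epsilon\|^2+\frac14\|X(\bar\beta-u)\|^2$, and hence at most
$$4\nu\{c(F)+c(\hat F)\}+\tfrac12\|X(\bar\beta-\beta^0)\|^2+\tfrac12\|X(u-\beta^0)\|^2 .$$
Rearranging proves the claim. ∎

### S.4 Proof of Lemma 1

We use the following result of Goemans and Williamson (1995), in the form given by Chudak et al. (2004). Consider a rooted graph with nonnegative edge costs and node prizes. In polynomial time one can find a tree containing the root whose cost plus *twice* its missed prizes is at most twice the minimum, over trees containing the root, of cost plus missed prizes.

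Give the edges of $\Gamma$ cost one, and join a new root to every predictor at cost $L+1$. Give predictor $j$ the prize $z_j^2/\theta$, and all other nodes prize zero. Deleting the root from a tree leaves a model whose $c_L$-cost is at most the cost of the tree. Conversely, every model $F'$ arises from a tree of cost $c_L(F')$. We therefore obtain a model $F_\theta$ such that, whenever $c_L(F')\le m$,
$$
\theta c_L(F_\theta)+2\|z-z_{F_\theta}\|^2\le2\theta m+2\|z-z_{F'}\|^2.\tag{11}
$$
If $z=0$, return empty models. Otherwise compute $F_\theta$ for all $\theta=2^hz_j^2/m$ with $z_j\ne0$ and integer $-1\le h\le\lceil\log_2p\rceil$. Any positive sum $a$ of squared coordinates lies between its largest term and $p$ times that term. So the grid contains a value with $\theta m\in[a,2a]$ and a value with $\theta m\in[a/4,a/2]$.

*Tail.* Among the $F_\theta$ with $c_L(F_\theta)\le4m$, return one minimizing $\|z-z_{F_\theta}\|$. Put $a=\|z-z_{F'}\|^2$. If $a>0$, take $\theta m\in[a,2a]$. Then (11) gives $c_L(F_\theta)\le4m$ and $\|z-z_{F_\theta}\|^2\le3a$. If $a=0$, let $\theta m$ be half the smallest nonzero $z_j^2$. Then (11) gives $c_L(F_\theta)\le2m$ and $z_{F_\theta}=z$.

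*Head.* For each component of $F_\theta$, write down $L$ blanks followed by the nodes of a depth-first walk around a spanning tree. The concatenated sequence has length at most $2c_L(F_\theta)$. Cut it into at most $1+2c_L(F_\theta)/m$ consecutive blocks of length at most $m$. A block containing pieces of $h$ walks contains at least $(h-1)L$ blanks. After deleting the pieces without predictors, it is a model of $c_L$-cost at most $m+L\le2m$. Return the block, over all $\theta$, on which $z$ has the largest norm.

If $a=\|z_{F'}\|^2>0$, take $\theta m\in[a/4,a/2]$. By (11),
$$\|z_{F_\theta}\|^2\ge\theta c_L(F_\theta)/2+a-\theta m\ge\theta\{c_L(F_\theta)/2+m\}.$$
Some block therefore carries squared norm at least $\theta m/4\ge a/16$. ∎

### S.5 Proofs of Theorem 1 and Corollary 1

Work on the events (8) and (10). Part (a) follows from Lemma 3 with $u=\beta$.

*Part (b): choice of a run.* If $\beta=0$, apply Lemma 3 to the empty model. Otherwise let $F^*$ be a cheapest model supporting $\beta$, and put $c^*=c(F^*)$. Then $c^*\le CH(\beta)$. Also $c^*\le2p$, because the set of all predictors is a model.

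Consider the run on the graph of $F^*$ with the following parameters:

- $L=\lceil\log(p/k(F^*))\rceil$;
- $m$ is the power of two in $[2c^*,4c^*)$;
- $r$ is the least power of two that is at least $\min\{p,16\chi\log(64\chi)\}$.

Then $c_L(F^*)+pe^{-L}\le c^*+k(F^*)\le m$, and in particular $m>L$. Every model $F$ in the run has $c_L(F)\le(4+2r)m$. By (2),
$$c(F\cup F^*)\le M_0:=(6+2r)m\le C\chi^2H(\beta),$$
so (B) applies on $F\cup F^*$.

Put $\xi=Y-X\beta$ and $\omega=2\nu M_0+2\|X(\beta-\beta^0)\|^2$. By (10), $\|P_{F\cup F^*}\xi\|^2\le\omega$. Expanding the square shows that every $u$ supported in $F\cup F^*$ satisfies
$$
\tfrac12\|X(u-\beta)\|^2-2\omega\le\|Y-Xu\|^2-\|\xi\|^2\le2\|X(u-\beta)\|^2+\omega.\tag{12}
$$
We track the quantity $\mathcal E(F)=\max\{\mathrm{RSS}(F)-\|\xi\|^2,0\}$.

*Growing.* Let $z=X^T(Y-P_FY)$ and $U=F\cup F^*$. We have $z_F=0$ and $\mathrm{RSS}(U)\le\|\xi\|^2$. The vector $(P_U-P_F)Y$ lies in the column space of $X_U$. Hence
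$$
\|z_{F^*}\|^2=\|X_U^T(P_U-P_F)Y\|^2\ge n\rho\{\mathrm{RSS}(F)-\mathrm{RSS}(U)\}\ge n\rho\,\mathcal E(F).
$$
Let $F'=\mathrm{Head}(z)$. By (B) and Lemma 1, adding $z_{F'}/(n\chi\rho)$ to $\hat\beta_F$ lowers the residual sum of squares by at least
$$\|z_{F'}\|^2/(n\chi\rho)\ge\mathcal E(F)/(16\chi).$$
Each growth step thus multiplies $\mathcal E$ by at most $1-1/(16\chi)$. While $\mathcal E>0$, each step also adds a new predictor, so $\mathcal E=0$ after $p$ steps. By the choice of $r$, a round starting at $F$ grows to a model $F_+$ with
$$\mathcal E(F_+)\le\mathcal E(F)/(64\chi).$$

*Pruning.* Put $u=\hat\beta_{F_+}$, $F_-=\mathrm{Tail}(u)$ and $u'=u_{F_-}$. Lemma 1 gives
$$\|u-u'\|^2\le3\|u-u_{F^*}\|^2\le3\|u-\beta\|^2,$$
so $\|u'-\beta\|^2\le8\|u-\beta\|^2$. Both $u-\beta$ and $u'-\beta$ are supported in $F_+\cup F^*$. By (B) and (12),
$$\|X(u'-\beta)\|^2\le8\chi\|X(u-\beta)\|^2\le8\chi\{2\mathcal E(F_+)+4\omega\}.$$
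Applying (12) to $u'$ now gives
$$\mathcal E(F_-)\le32\chi\,\mathcal E(F_+)+65\chi\omega\le\tfrac12\mathcal E(F)+65\chi\omega .$$

*End of the run.* Since $\mathcal E(\emptyset)\le\|Y\|^2$, the final model $F$ has $\mathcal E(F)\le\nu+130\chi\omega$. By (12) and $\nu\le\omega$, we get $\|X(\hat\beta_F-\beta)\|^2\le C\chi\omega$. By (2), $c(F)\le5m$. Lemma 3 with $u=\hat\beta_F$ yields
$$
\|X(\tilde\beta-\beta^0)\|^2+2\nu c(\hat F)\le C\chi\|X(\beta-\beta^0)\|^2+C\chi^3\nu H(\beta).\tag{13}
$$
This proves (b).

*Part (c).* Take $\beta=\beta^0$. For either estimator, Lemma 3 or (13) gives $c(\hat F)+c(F^*)\le C\chi^3H(\beta^0)$. This constant does not depend on the constant in the definition of $M$, which we choose larger. The estimation error is then supported in an $M$-set. The lower inequality in (B) converts the prediction bound into (c). ∎

*Corollary 1.* Condition on the auxiliary graphs. By (9), there are at most $(6/5)^2e^{3M}$ distinct $M$-sets. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek (2001)). Apply this with $t=\sqrt n/4$ to the whitened columns of each $M$-set. If $n\ge192M$, condition (B) holds with $\rho=1/(4\Lambda)$ and $\chi=9\Lambda^2$, except with probability $3e^{3M-n/32}\le3e^{-n/64}$. Now apply Theorem 1(c). ∎

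### S.6 Proof of Theorem 2

Deleting leaves or isolated nodes of a spanning forest shows that $\mu(a)\ge a$ for all $a\le s$.

Let $B$ be any set with $k(B)\le k$. Concatenate depth-first walks of its components, and cut the sequence into blocks of length at most $a$. This covers $B$ by at most $\lceil2|B|/a\rceil$ sets, each with at most $a$ nodes and $k$ components. With $\gamma=3\mu(a)/a$, we obtain
$$|\mathcal N(B)|\le\gamma\max\{|B|,a\}.\tag{14}$$
In particular $\mu(a')/a'\le3\mu(a)/a$ for $a\le a'\le s$, and so
$$g(a')\le3(a'/a)\,g(a).\tag{15}$$

**Lemma 4.** *There is a universal constant $C_1$ with the following property. Every $A$ with $|A|\le a\le s$ and $k(A)\le k$ is contained in a set $S$ with $|S|\le9a$, $k(S)\le k$ and $D(S)\le C_1g(a)$.*

*Proof.* Let $Q(i,j)=1\{j\in\mathcal N_i\}/d_i$. From each node of $A$, independently launch a Poisson(1) number of independent $Q$-walks. Each walk stops with probability $1/2$ before every step. Let $S$ consist of $A$ and all visited nodes. Then $k(S)\le k$.

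The expected numbers of visits form the row vector
$$x=\sum_{t\ge0}x^{(t)},\qquad x^{(t)}=2^{-t}1_AQ^t .$$
It satisfies $x\ge1_A$, $\sum_jx_j\le2a$ and $xQ\le2x$. In particular $E|S|\le3a$.

The numbers of walks ending at the nodes $j$ are independent Poisson$(x_j/2)$ variables. Let $Z_i$ count the nodes of $\mathcal N_i$ at which some walk ends. It is a sum of independent Bernoulli variables with means $1-e^{-x_j/2}\ge(1+2/x_j)^{-1}$. Put
$$\psi_i=\log\{2d_i/(1+Z_i)\}\ge0 .$$
If $i\in S$, then $|\mathcal N_i\cap S|\ge\max\{1,Z_i\}$, so $\log(1/\phi_i(S))\le\psi_i$.

We claim that $E[1\{i\in S\}\psi_i]\le x_iE\psi_i$. For $i\in A$ this holds because $x_i\ge1$. For $i\notin A$, note that the numbers $n_\alpha$ of walks following the various finite trajectories $\alpha$ are independent Poisson variables. Adding a walk cannot increase $\psi_i$. The Poisson identity $E[Nh(N)]=EN\cdot Eh(N+1)$ therefore gives $E[n_\alpha\psi_i]\le En_\alpha\,E\psi_i$. Summing over the trajectories through $i$ proves the claim.

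For $x_i>0$,
$$E\frac1{1+Z_i}=\int_0^1Eu^{Z_i}\,du\le\int_0^1e^{-(1-u)EZ_i}\,du\le\frac1{EZ_i}.$$
Two applications of Jensen's inequality give
$$E\psi_i\le\log2+\sum_jQ(i,j)\log(1+2/x_j).$$
Using $xQ\le2x$, we conclude that
$$E\sum_{i\in S}\log\frac1{\phi_i(S)}\le2a\log2+2\sum_j\Psi(x_j,2).$$

Passing from a set to its neighborhood does not increase the number of components. So by (14), $x^{(t)}$ is supported on at most $a\gamma^t$ nodes. Its total mass is at most $2^{-t}a$. The function $\Psi(\cdot,2)$ is subadditive, and (4) gives
$$
\sum_j\Psi(x_j,2)\le\sum_{t\ge0}\Psi(2^{-t}a,\,2a\gamma^t)=a\sum_{t\ge0}2^{-t}\log\{1+2(2\gamma)^t\}\le Cg(a).
$$
By Markov's inequality, with probability at least $1/3$ we have both $|S|\le9a$ and $\sum_{i\in S}\log(1/\phi_i(S))\le Cg(a)$. For such an $S$, (14) bounds the second term of $D(S)$ by
$$\Psi(|S|,|\mathcal N(S)|)\le9a\log(1+\gamma)\le Cg(a).\qquad∎$$

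*Proof of Theorem 2(b).* The definition of the class gives $H(\beta^0)\le s+\delta+\ell(k)\le2\delta+\ell(k)$. Lemma 4 with $a=s$ gives $H(\beta^0)\le9s+C_1g(s)+\ell(k)$. Since $g(s)\ge s$, we obtain $H(\beta^0)\le CR$. Now apply Corollary 1. ∎

*Proof of Theorem 2(a).* We use the standard lower bound for unstructured sparsity. Suppose that a class contains all vectors with at most $t$ nonzero entries within a fixed set of $N\ge t$ coordinates. Then every estimator has squared error at least
$$c_\Lambda\sigma^2t\log(eN/t)/n$$
with probability at least $1/4$ at some member of the class. This is the sparse Varshamov–Gilbert and Fano argument (Rigollet and Tsybakov (2011); Tsybakov (2009), Chapter 2). It applies under (R) because the Kullback–Leibler divergence between $\beta$ and $\beta'$ is at most $n\Lambda\|\beta-\beta'\|^2/(2\sigma^2)$.

By Proposition 1(b), every set of at most $k$ nodes has discrepancy at most $2k\log d_{\max}\le\delta$. So $\Theta(s,k,\delta)$ contains all $k$-sparse vectors, which gives the term $\ell(k)$.

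For the other term, let $a$ be the largest positive integer with $18a\le s$ and $6C_1g(a)\le\delta$. If there is none, then $s<18$ or $\delta<6C_1g(1)$. In that case $\min\{\delta,g(s)\}\le C\log(ep)\le C\ell(k)$, and we are done.

Otherwise let $A$ attain $\mu(a)$. For any $B\subseteq\mathcal N(A)$ with $|B|\le a$, the set $A\cup B$ has at most $2a$ nodes and at most $k$ components. By Lemma 4 and (15), it lies in a set with at most $18a\le s$ nodes, at most $k$ components, and discrepancy at most $C_1g(2a)\le6C_1g(a)\le\delta$. The class therefore contains all $a$-sparse vectors on $\mathcal N(A)$. This gives the lower bound $c_\Lambda\sigma^2g(a)/n$.

By the maximality of $a$, either $s<36a$ or $\delta<6C_1g(a+1)$. In both cases (15) gives $\min\{\delta,g(s)\}\le Cg(a)$. The larger of the two lower bounds is thus at least $c_\Lambda\sigma^2R/n$. ∎

## References

Alon N. The number of spanning trees in regular graphs. Random Structures & Algorithms. 1990; 1:175–181.

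Barik A, Honorio J, Tawarmalani M. Information theoretic limits for linear prediction with graph-structured sparsity. 2017. arXiv:1701.07895.

Bellec PC, Lecué G, Tsybakov AB. Slope meets Lasso: improved oracle bounds and optimality. The Annals of Statistics. 2018; 46:3603–3642.

Birgé L, Massart P. Gaussian model selection. Journal of the European Mathematical Society. 2001; 3:203–268.

Chudak FA, Roughgarden T, Williamson DP. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. Mathematical Programming. 2004; 100:411–421.

Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I. 2001; 317–366.

Fan Z, Guan L. Approximate $l_0$-penalized estimation of piecewise-constant signals on graphs. The Annals of Statistics. 2018; 46:3217–3245.

Fomin FV, Villanger Y. Treewidth computation and extremal combinatorics. Combinatorica. 2012; 32:289–308.

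Goemans MX, Williamson DP. A general approximation technique for constrained forest problems. SIAM Journal on Computing. 1995; 24:296–317.

Hegde C, Indyk P, Schmidt L. A nearly-linear time framework for graph-structured sparsity. Proceedings of Machine Learning Research. 2015; 37:928–937.

Huang J, Zhang T, Metaxas D. Learning with structured sparsity. Journal of Machine Learning Research. 2011; 12:3371–3412.

Jain P, Rao N, Dhillon I. Structured sparse regression via greedy hard-thresholding. 2016. arXiv:1602.06042.

Kostochka AV. The number of spanning trees in graphs with a given degree sequence. Random Structures & Algorithms. 1995; 6:269–274.

Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. The Annals of Statistics. 2000; 28:1302–1338.

Li P, Li Z, Xiao Y, Ying C, Yu Z. Graph-based square-root estimation for sparse linear regression. 2024. arXiv:2411.12479.

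Lounici K, Pontil M, van de Geer S, Tsybakov AB. Oracle inequalities and optimal inference under group sparsity. The Annals of Statistics. 2011; 39:2164–2204.

Needell D, Tropp JA. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Applied and Computational Harmonic Analysis. 2009; 26:301–321.

Obozinski G, Jacob L, Vert J-P. Group Lasso with overlaps: the latent group Lasso approach. 2011. arXiv:1110.0413.

Percival D. Theoretical properties of the overlapping groups lasso. Electronic Journal of Statistics. 2012; 6:269–288.

Rao N, Recht B, Nowak R. Tight measurement bounds for exact recovery of structured sparse signals. 2011. arXiv:1106.4355.

Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Transactions on Information Theory. 2011; 57:6976–6994.

Rigollet P, Tsybakov AB. Exponential screening and optimal rates of sparse estimation. The Annals of Statistics. 2011; 39:731–771.

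Shalev-Shwartz S, Srebro N, Zhang T. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization. 2010; 20:2807–2832.

Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

Xu S, Fan Z, Negahban S. Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. 2020. arXiv:2006.01662.

Yu G, Liu Y. Sparse regression incorporating graphical structure among predictors. Journal of the American Statistical Association. 2016; 111:707–720.
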